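# Sparse Hard Instances for Gaussian Process Bandits with Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many kernel centres a hard instance needs in Gaussian process bandits with the squared exponential kernel. Fix a dimension $d\ge2$, a lengthscale, a Gaussian noise level and a compact domain with non-empty interior, and let $N\asymp\ln T/\ln\ln T$. Over a ball of the reproducing kernel Hilbert space, the known lower bounds on expected cumulative and simple regret are $\sqrt{TN^d}$ and $\sqrt{N^d/T}$. We restrict the reward to signed sums of $s$ kernel translates with unknown centres and bounded total weight, with $s$ and $T$ above fixed constants. Cumulative regret is then $\Omega(\sqrt{T\min\{s,N\}^{d-1}})$, so in every dimension $N$ centres recover the known bound up to a factor $\sqrt N$. With $N^{(d+1)/2}\ln^3N$ centres, both known bounds hold up to constants. Conversely, on the cube, minimax simple regret equals $\min\{s,N^{d/2}\}/\sqrt T$ within a factor $O(\sqrt{\ln T})$ on either side, so the simple regret bound needs about $N^{d/2}$ centres.

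## 1 Introduction

Frequentist Gaussian process (GP) bandits model an unknown reward as a function of bounded norm in a reproducing kernel Hilbert space (RKHS). For the squared exponential (SE) kernel, Anonymous (2026) and Ma & Scarlett (2026) recently proved the cumulative regret lower bound $\Omega(\sqrt{TN^d})$ on the cube, where $N\asymp\ln T/\ln\ln T$. The former also prove the simple regret bound $\Omega(\sqrt{N^d/T})$ and cover all compact domains with non-empty interior. On the cube, these rates can increase by at most a factor $O(\sqrt{\ln T})$.

There is much more room in the size of the hard instances. The basic elements of an RKHS are the finite expansions $\sum_{i\le s}a_ik(\cdot,z_i)$. Posterior means, radial basis function networks and common synthetic benchmarks all have this form. The bandlimited peaks of Anonymous (2026) do not. The instances of Ma & Scarlett (2026) are expanded over the support of an optimal design, which has $\Omega(N^d)$ points. An expansion with $s$ centres has $(d+1)s$ parameters, which suggests that its regret should be about $\sqrt{Ts}$ and that $N^d$ centres are necessary.

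We show that far fewer centres suffice, and that the number needed differs sharply between the two notions of regret.

**Table 1:** Expected regret on the cube, up to constants, for $d\ge2$ and large enough $s,T$. Here $M_s=\min\{(s/\ln^3s)^{d/(d+1)},N^{d/2}\}$.

| | Cumulative regret | Simple regret |
|---|---|---|
| RKHS ball, upper bound (Ma & Scarlett, 2026) | $\sqrt{TN^d\ln T}$ | $\sqrt{N^d\ln T/T}$ |
| RKHS ball, lower bound (Anonymous, 2026) | $\sqrt{TN^d}$ | $\sqrt{N^d/T}$ |
| $s$ centres, lower bound (Theorem 4.1) | $\sqrt{T\min\{s,N\}^{d-1}}$ | – |
| $s$ centres, lower bound (Theorem 4.2) | $M_s\sqrt T$ | $M_s/\sqrt T$ |
| $s$ centres, upper bound for $T\ge Cs^{3d}$ (Theorem 4.3) | – | $s(\ln s)^{(d+1)/2}/\sqrt T$ |

**Contributions**

- **Cumulative Regret with Logarithmically Many Centres:** On the cube, in every fixed dimension $d\ge2$, rewards with $N$ centres are as hard as the whole RKHS ball up to a factor $O(\ln T)$.
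- **The Full Lower Bounds with Nearly Square-Root Many Centres:** Both known rates hold with $N^{(d+1)/2}\ln^3N$ centres. The proof makes the spectrum of a peak sparse by matching moments against adaptive algorithms. It then passes an algebraic curve through the remaining frequencies, so that they can share centres.
- **A Limit on Further Improvement:** On the cube, the simple regret lower bound fails with $o(N^{d/2}/\ln^{(d+1)/2}N)$ centres. We determine minimax simple regret there, for every $s$ above a constant, up to dimension-independent logarithmic factors.

## 2 Related Works

**Lower Bounds for the SE Kernel.** Scarlett et al. (2017) proved the bound $\Omega(\sqrt{T(\ln T)^{d/2}})$, and Cai & Scarlett (2021) refined its dependence on the failure probability. Iwazaki (2026) obtained $\Omega(\sqrt{TN^d})$ on the $d$-sphere. The Euclidean case followed through prolate spheroidal wave functions (Anonymous, 2026) and through optimal design (Ma & Scarlett, 2026, using the information gain rate of Janz et al., 2026). None of these results restricts the number of centres.

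**Sparse and Nonlinear Bandits.** Our class is a non-contextual instance of the uncountable sparsity model of Flynn et al. (2026). Their bounds concern finitely many actions, and their lower bounds choose the feature map and the contexts. Here the features are the SE translates. Hiding a ridge function in a spherical cap is familiar from ReLU bandits (Dong et al., 2021), and Hao et al. (2020) use costly informative actions in sparse linear bandits. Theorem 4.1 draws on both ideas.

**Sparse Estimation and Exponential Sums.** Moment-matched priors are a standard tool for lower bounds (Lepski et al., 1999). Squared risk that is quadratic in the sparsity is known for non-adaptive estimation of linear functionals (Cai & Low, 2004; Collier et al., 2017). Our use of clustered centres is related to the limits of exponential spaces in de Boor & Ron (1990). Our upper bound uses a classical type of Markov inequality (Borwein & Erdélyi, 1995) and a projection argument for shift-invariant spaces recorded by Ostrovskii (2024, Proposition 2.2).

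## 3 Problem Formulation and Lower Bound Machinery

### 3.1 Problem Setup

Let $d\ge2$, let $\mathcal X\subset\mathbb R^d$ be compact with non-empty interior, and let $k(x,z)=\exp(-\|x-z\|^2/\theta)$. An *expansion* is a finite sum $\sum_ia_ik(\cdot,z_i)$ with real $a_i$ and centres $z_i\in\mathcal X$. Its *weight* is $\sum_i|a_i|$. Let $\mathcal F_s$ consist of the expansions with at most $s$ centres and weight at most $B$. Each translate has RKHS norm one, so $\mathcal F_s$ lies in the RKHS ball of radius $B$.

A possibly randomized algorithm queries $x_1,\dots,x_T\in\mathcal X$ adaptively, observes $y_t=f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and recommends $\hat x_T\in\mathcal X$. Its regrets are
$$R_T=\sum_{t\le T}\big(\max_{\mathcal X}f-f(x_t)\big),\qquad r_T=\max_{\mathcal X}f-f(\hat x_T).$$
Write $R_T^*(s)$ and $r_T^*(s)$ for the minimax expected regrets over $\mathcal F_s$, and $R_T^*$ for the minimax expected cumulative regret over the RKHS ball. Recommending a uniformly random past query gives
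$$T\,r_T^*(s)\le R_T^*(s)\le R_T^*.\tag{1}$$
Put $\tau=B^2T/\sigma^2$ and $N=\ln\tau/\ln\ln\tau$. On a cube, with $B,\sigma,\theta,d$ fixed, Ma & Scarlett (2026, Table 1) prove
$$R_T^*=O\big(\sqrt{TN^d\ln T}\big).\tag{2}$$

Unless stated otherwise, positive constants $c,C,s_0,\tau_0$ depend only on $d,\theta,\mathcal X$, and $c,C$ may change between occurrences. Similarities of $\mathbb R^d$ only change $\theta$. We therefore assume $[-1,1]^d\subseteq\mathcal X$, with equality for a cube. The one exception is the statement about balls, for which $\mathcal X$ is the unit ball.

### 3.2 Change of Measure with a Penalty

We use the following form of the standard testing argument (Scarlett et al., 2017). It permits very informative queries, provided that they are costly under a base reward.

**Lemma 3.1 (Testing with a Penalty).** *Let $\epsilon>0$, $\gamma\in(0,1]$ and $C_1\ge1$. Let $f_0,h_1,\dots,h_K$ be continuous on $\mathcal X$, and put $f_j=f_0+\epsilon h_j$. Suppose that*
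$$\max f_0=0,\qquad \max f_j\ge\gamma\epsilon\quad(j\ge1),\qquad \sum_jh_j^2\le C_1(1-f_0/\epsilon).$$
*If $K\ge32C_1/\gamma^2$ and $\epsilon^2T\le\sigma^2K/(8C_1)$, then every algorithm has $\mathbb ER_T\ge\gamma\epsilon T/4$ under one of $f_0,\dots,f_K$. If also $f_0=0$, it has $\mathbb Er_T\ge\gamma\epsilon/4$ under one of $f_1,\dots,f_K$.*

## 4 Main Results: Regret with Few Centres

**Theorem 4.1 (Cumulative Regret Lower Bound).** *In the setting of Section 3.1, for $s\ge s_0$ and $\tau\ge\tau_0$,*
$$R_T^*(s)\ge c\,\sigma\sqrt{T\min\{s,N\}^{d-1}}.$$
*If $\mathcal X$ is a Euclidean ball, the same lower bound holds for $T\,r_T^*(s)$.*

**Theorem 4.2 (Simple Regret Lower Bound).** *In the setting of Section 3.1, for $s\ge s_0$ and $\tau\ge\tau_0$,*
$$\frac{R_T^*(s)}T\ge r_T^*(s)\ge\frac{c\,\sigma}{\sqrt T}\min\left\{\Big(\frac s{\ln^3s}\Big)^{d/(d+1)},\;N^{d/2}\right\}.$$

**Theorem 4.3 (Simple Regret Upper Bound on the Cube).** *Let $\mathcal X$ be a cube, $s\ge2$ and $T\ge Cs^{3d}$. There is an algorithm with non-adaptive queries such that, for every expansion with at most $s$ centres and of any weight,*
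$$\mathbb Er_T\le C\sigma\,\frac{s(\ln s)^{(d+1)/2}}{\sqrt T}.$$

**Corollary 4.4 (Number of Centres Needed).** *Let $\mathcal X$ be a cube and fix $B,\sigma$, on which the constants may now depend. For large $T$ and all $s\ge s_0$:*

1. *The simple regret satisfies*
$$\frac c{\sqrt{\ln T}}\le\frac{\sqrt T\,r_T^*(s)}{\min\{s,N^{d/2}\}}\le C\sqrt{\ln T}.$$
2. *If $s\ge N$, then $R_T^*(s)\ge cR_T^*/\ln T$.*
3. *If $s\ge N^{(d+1)/2}\ln^3N$, then $r_T^*(s)\ge c\sqrt{N^d/T}$ and $R_T^*(s)\ge c\sqrt{TN^d}$.*
4. *If $s=o(N^{d/2}/\ln^{(d+1)/2}N)$, then $r_T^*(s)=o(\sqrt{N^d/T})$.*

The appendices contain all proofs.

## 5 Proof Overview: Ridges, Sparse Spectra and Shared Centres

### 5.1 Expansions as Real Exponential Sums

Let $G(x)=\exp(-\|x\|^2/\theta)$. For real $\zeta$,
$$G(x)e^{\zeta\cdot x}=\frac{k(x,z)}{G(z)},\qquad z=\theta\zeta/2.\tag{3}$$
Expansions are therefore real exponential sums multiplied by $G$. At resolution $1/m$, our instances have weight at most $m^{Cm}\sigma/\sqrt T$. Since $N\ln N\le\ln\tau$ for large $\tau$, for each $C$ there is a $c$ such that
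$$m\le cN\quad\Longrightarrow\quad m^{Cm}\sigma/\sqrt T\le B.\tag{4}$$

### 5.2 Ridge Peaks and a Spherical Penalty

With $O(m)$ collinear centres, one can isolate a cap of radius about $1/m$ on the unit sphere. The resulting function may be enormous outside the unit ball, which would reveal the cap. A penalty with $O(d^2)$ centres makes that information too expensive to collect.

**Lemma 5.1 (Ridge Peaks).** *Suppose that $\mathcal X$ contains the unit ball. For large $m$, there are a set $U$ of $\Theta(m^{d-1})$ unit vectors, expansions $h_u$ $(u\in U)$ with at most $dm$ centres each, and an expansion $g\ge0$ with at most $(2d+1)^2$ centres. All have weight at most $m^{Cm}$, and:*

1. *$\min_{\mathcal X}g=0$ and $h_u(u)-g(u)\ge\frac12e^{-1/\theta}$.*
2. *$\sum_uh_u^2\le C$ on the unit ball, and $\sum_uh_u^2\le C(1+g)$ on $\mathcal X$.*

### 5.3 Sparse Spectra by Moment Matching

Simple regret does not charge for exploration, so Theorem 4.2 needs another construction. We start from bandlimited peaks with $K=m^d$ frequencies. Adding a random function that is independent of the peak's location cannot help the learner. We choose this function so that the sum is indistinguishable from a reward with only about $\sqrt K$ frequencies.

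**Lemma 5.2 (A Sparse Copy of a Shifted Variable).** *Let $L\ge2$ be an integer and $0<\rho\le1$. Let $\xi$ be zero with probability $1-\rho$ and uniform on $[-1,1]$ otherwise. If $|b|\le\rho/(2L^3)$, there is a random variable $w$ with $|w-b|\le1$ and $\mathbb P(w\ne0)\le\rho$ whose first $L$ moments equal those of $b+\xi$.*

**Lemma 5.3 (Moment Matching under Adaptive Queries).** *Let $\psi_1,\dots,\psi_J$ be continuous functions on $\mathcal X$ with $|\psi_j|\le\sigma/\sqrt T$. Let $v,v'$ be random vectors in $[-2,2]^J$, each with independent coordinates, such that $v_j$ and $v_j'$ have the same first $L$ moments. For every algorithm, the transcript laws under the random rewards $\sum_jv_j\psi_j$ and $\sum_jv_j'\psi_j$ are within $Je^82^{-L}$ in total variation.*

### 5.4 Sharing Centres along an Algebraic Curve

A plane wave has an imaginary exponent, whereas (3) supplies only real ones. The next lemma approximates about $n^d$ waves of frequency $\Theta(m)$ using $O(mn^{d-1})$ centres. This saves a factor $n$ over using $O(m)$ centres for each wave. The exponents are placed on a real algebraic curve whose complex points include all the required imaginary exponents.

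**Lemma 5.4 (Compression of Plane Waves).** *Let $m\ge C$ and $1\le n\le m$ be integers. Let $W\subset[1,2]^d$ be $1/n$-separated, and let*
$$F(x)=\operatorname{Re}\sum_{\omega\in W}c_\omega e^{i\pi m\,\omega\cdot x},\qquad|c_\omega|\le3.$$
*Then $GF$ is uniformly within $e^{-m}$ on $\mathcal X$ of an expansion with at most $Cmn^{d-1}$ centres and weight at most $m^{Cm}$.*

We apply it with $m=n^2$. Then $\sqrt K=n^d$, and about $n^{d+1}$ centres suffice, up to logarithms.

### 5.5 A Sampling Inequality on the Cube

The converse uses translation invariance to find one design that controls all exponential sums with few terms.

**Lemma 5.5 (Sampling Inequality).** *For $s\ge2$, let $\mathcal E$ consist of the real linear combinations of at most $2s$ functions $e^{\zeta\cdot x}$ with $\zeta\in[-2/\theta,2/\theta]^d$. There is an integer $H\asymp s^2$ such that, with $\Gamma=\{-H,\dots,H\}^d$ and $\mu(y)=\prod_j(H+1-|y_j|)^{-1}$,*
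$$\sup_{[-1,1]^d}g^2\le Cs\sum_{y\in\Gamma}\mu(y)\,g(y/H)^2\qquad(g\in\mathcal E).$$

This inequality costs one factor $s$ in squared error. Estimating the unknown expansion costs a second.

## 6 Discussion: Consequences and Remaining Gaps

**Cumulative and Simple Regret Separate.** For the whole RKHS ball on a cube, the simple regret and the average cumulative regret agree within $O(\sqrt{\ln T})$. For $s_0\le s\le N$, fixed $B,\sigma$ and large $T$, Theorems 4.1 and 4.3 give
$$\frac{R_T^*(s)}{T\,r_T^*(s)}\ge\frac{c\,s^{(d-3)/2}}{(\ln s)^{(d+1)/2}}.$$
For $d\ge4$ this grows polynomially in $s$, with an exponent that increases with the dimension.

**The Shape of the Domain Matters.** The lower bounds of Anonymous (2026) have the same order on all compact domains with non-empty interior. With few centres, minimax simple regret depends on the shape. In the same range of $s$, its ratio between a ball and a cube obeys the bound just displayed.

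**What Is Not Proved.** On the cube, for $s\le N^{d/2}$, the exponent of $s$ in simple regret lies between $d/(d+1)$ and $1$. Thus $1$ is the best exponent valid in all dimensions, but its exact value for a given $d$ is open. We give no matching upper bound for Theorem 4.1 when $s\ll N$. The constructions use signed weights and closely spaced centres, so they do not cover positive mixtures or well-separated centres. Constants depend on $d$, and we make no claim of computational efficiency.

## 7 Conclusion

The known expected regret lower bounds for SE bandits hold for expansions with $N^{(d+1)/2}\ln^3N$ centres. On the cube, the simple regret bound cannot hold with substantially fewer than $N^{d/2}$. The cumulative regret bound survives, up to a dimension-independent logarithmic factor, with only $N\asymp\ln T/\ln\ln T$ centres.

## A Proof of the Cumulative Regret Lower Bound

The standard facts (F1)–(F5) used below, including the norm $|\cdot|_A$ and the peak polynomial $q_m$, are collected in Appendix F.

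### A.1 Proof of Lemma 3.1

Let $\mathbb P_j$ be the transcript law under $f_j$. We may assume $\mathbb E_0R_T\le\epsilon T$, since otherwise $f_0$ proves the first claim. This assumption is automatic when $f_0=0$. It implies
$$\mathbb E_0\sum_t\sum_jh_j(x_t)^2\le2C_1T.$$
By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ over $j\ge1$ is at most $C_1\epsilon^2T/(\sigma^2K)\le1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $W_j=\{h_j>\gamma/2\}$, so that $\sum_j\mathbf 1_{W_j}\le4\gamma^{-2}\sum_jh_j^2$. Averaged over $j$, the expected fraction of queries in $W_j$ is at most $8C_1/(\gamma^2K)\le1/4$ under $\mathbb P_0$. It is therefore at most $1/2$ under $\mathbb P_j$. Every point outside $W_j$ has regret at least $\gamma\epsilon/2$ for $f_j$, which proves the first claim.

If $f_0=0$, then $\sum_j\mathbf 1_{W_j}\le4C_1/\gamma^2$ everywhere, and the same argument applies to $\hat x_T$. ∎

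### A.2 Proof of Lemma 5.1

Let $U$ be a maximal $1/m$-separated subset of the unit sphere. Put $\eta=m^{-2}$ and $\delta=m^{-m}$, and define
$$\chi(t)=1-\frac{1-e^{-\eta(1-t)}}\eta,\qquad\varphi(x)=\frac2{\delta^2}\sum_{j=1}^d(\cosh\delta x_j-1)-1,$$
$$b_u(x)=q_m(\chi(u\cdot x)),\qquad h_u=Gb_u,\qquad g=\delta^{-1}G\varphi^2.$$

**Centres and Weights.** The function $b_u$ is a combination of $e^{l\eta\,u\cdot x}$ for $0\le l\le d(m-1)$. By (F2), its coefficients have absolute sum at most $C^m(C/\eta)^{dm}$. The function $\varphi$ is a combination of $2d+1$ exponentials with absolute coefficient sum $O(\delta^{-2})$. All exponents are $O(1/m)$, so for large $m$ the centres given by (3) lie in the unit ball. The claimed counts and weights follow.

**Property 1.** On $\mathcal X$ we have $0\le\varphi(x)-(\|x\|^2-1)\le C\delta^2$. Hence $\varphi(0)<0\le\varphi(u)$, and $g$ vanishes somewhere in the unit ball. Also $h_u(u)=e^{-1/\theta}$ and $g(u)\le C\delta^3$.

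**Property 2.** For $|t|\le1$ we have $(1-t)/2\le1-\chi(t)\le1-t$. Write $x=\|x\|v$ with $\|v\|=1$. If $\|x\|\le1$, then
$$1-u\cdot x\ge\frac{1-u\cdot v}2=\frac{\|u-v\|^2}4.$$
By (F2), $0\le b_u(x)\le\min\{1,(4/(m\|u-v\|))^{2d}\}$. Thus (F3) gives $\sum_ub_u(x)^2\le C$.

Now let $x\in\mathcal X$ with $\|x\|>1$. On any fixed interval, $\chi$ and $\chi'$ are bounded uniformly in $m$. Therefore
$$|b_u(x)-b_u(v)|\le C^m(\|x\|-1)\le C^m\varphi(x).$$
For large $m$, this gives $\sum_ub_u(x)^2\le C+C^m\varphi(x)^2\le C(1+\varphi(x)^2/\delta)$. Multiplying by $G^2\le G\le1$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

Take $m=\lfloor c\min\{s,N\}\rfloor$ with $c$ small, and choose $s_0,\tau_0$ so that $m$ is large. Let $K=|U|$, let $C_1\ge1$ be the constant in Property 2, and put
$$\epsilon=\sigma\sqrt{K/(8C_1T)},\qquad f_0=-\epsilon g,\qquad\gamma=\tfrac12e^{-1/\theta}.$$
The rewards $f_0$ and $f_0+\epsilon h_u$ have at most $dm+(2d+1)^2\le s$ centres, and their weights are at most $B$ by (4). Lemma 3.1 gives $R_T^*(s)\ge c\sigma\sqrt{TK}$. When $\mathcal X$ is the unit ball, take $f_0=0$ and use the second part of that lemma. ∎

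## B Proofs for Moment Matching

### B.1 Proof of Lemma 5.2

Let $p_l$ be the orthonormal Legendre polynomials on $[-1,1]$, which satisfy $|p_l|\le\sqrt{l+1/2}$. Define
$$\kappa(t)=\sum_{l=0}^L\big(p_l(0)-p_l(-b)\big)p_l(t).$$
For every polynomial $P$ of degree at most $L$, we have $\int_{-1}^1P\kappa=P(0)-P(-b)$. In particular $\int_{-1}^1\kappa=0$. Since $|b|\le1/16$, Bernstein's inequality in (F1) gives
$$|\kappa|\le1.01\,|b|\sum_{l\le L}l(l+\tfrac12)\le|b|L^3\le\rho/2.$$
Consequently
$$(1-\rho)\delta_{-b}+\big(\rho/2+(1-\rho)\kappa(t)\big)\mathbf 1_{[-1,1]}(t)\,dt$$
is a probability measure. If $\xi'$ has this law, then $\mathbb EP(\xi')=(1-\rho)P(0)+\frac\rho2\int_{-1}^1P=\mathbb EP(\xi)$. Take $w=b+\xi'$. ∎

### B.2 Proof of Lemma 5.3

Replace one coordinate at a time and condition on the others. It suffices to compare two mixtures over $w\in[-2,2]$ of the rewards $f+w\psi$, where $f$ is fixed and $|\psi|\le\sigma/\sqrt T$.

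Relative to the transcript law under $f$, the likelihood ratio is $\mathcal L(w)=\exp(wS-w^2V/2)$, where
$$S=\sigma^{-2}\sum_t\psi(x_t)(y_t-f(x_t)),\qquad V=\sigma^{-2}\sum_t\psi(x_t)^2\le1.$$
This holds for adaptive queries, and $\mathbb E_f\mathcal L(w)=1$ for every real $w$. For complex $w$,
$$|\mathcal L(w)|=\mathcal L(\operatorname{Re}w)\exp\big((\operatorname{Im}w)^2V/2\big).$$
Hence $\mathbb E_f|\mathcal L(w)|\le e^8$ on the circle $|w|=4$. Writing $\mathcal L(w)=\sum_lc_lw^l$, Cauchy's formula yields $\mathbb E_f|c_l|\le e^84^{-l}$.

The terms with $l\le L$ cancel between the two mixtures, and their $l$th moments differ by at most $2^{l+1}$. Their total variation distance is therefore at most $\frac12\sum_{l>L}2^{l+1}e^84^{-l}=e^82^{-L}$. Sum over the $J$ replacements. ∎

## C Proof of the Compression Lemma (Lemma 5.4)

**A Curve through the Frequencies.** Note that $|W|\le Cn^d$. Let $\ell=C_2n$, for a large integer constant $C_2$, and put $\nu=4d\ell$. Thus $\nu\le Cm$ and $i^\nu=1$. For $\omega\in W$, define the real polynomial
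$$\Psi_\omega(\zeta)=q_\ell\Big(1-\frac1{9d}\sum_{j=1}^d(\zeta_j^2+\omega_j^2)^2\Big).$$
It has degree at most $\nu$, and $|\Psi_\omega|_1\le C^\nu$. At $\zeta=i\omega'$ with $\omega'\in W$, the inner sum lies between $\|\omega-\omega'\|^2$ and $9d$.

By (F2) and (F3), the matrix $(\Psi_\omega(i\omega'))$ has unit diagonal and off-diagonal absolute row sums at most $CC_2^{-2d}\le1/2$. Its inverse has $\ell_\infty$ operator norm at most $2$. Hence any real data bounded by $1$ can be interpolated at the points $i\omega$ by a real polynomial $Q$ with $\deg Q\le\nu$ and $|Q|_1\le C^\nu$.

Put $\eta=m^{-3}$ and
$$Y=\{\pm\eta,\pm2\eta,\dots,\pm2\nu\eta\},\qquad\Pi(t)=\prod_{y\in Y}(t-y).$$
Since $\Pi$ is even, the numbers $\Pi(i\omega_j)/\omega_d^\nu$ are real. For large $m$ their moduli are at most $5^{2\nu}$. For $j<d$, interpolate them by a real polynomial $Q_j$ with $\deg Q_j\le\nu$ and $|Q_j|_1\le C^\nu$. Then
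$$P_j(\zeta)=\Pi(\zeta_j)-\zeta_d^\nu Q_j(\zeta)\qquad(j<d)$$
vanishes at $i\omega$ for every $\omega\in W$.

Fix a constant $A\ge6$ such that $|\zeta_d^\nu Q_j|_A\le A^{2\nu}C^\nu\le A^{4\nu}/4$. Next, take $D=\lceil C_3m\rceil$, with $C_3$ so large that
$$6|W|\,2^{-D}\exp(\pi mA\|x\|_1)\le e^{-m}\qquad(x\in\mathcal X).\tag{5}$$
Finally, put $\eta'=m^{-30d}$, $Y'=\{\eta',2\eta',\dots,D\eta'\}$ and $P_d(\zeta)=\prod_{t\in Y'}(\zeta_d-t)$. From now on, $m$ is large in terms of these constants.

**Reduction of Monomials.** The leading monomial of $P_j$ is $\zeta_j^{4\nu}$ for $j<d$, and that of $P_d$ is $\zeta_d^D$. In each case, the other terms have smaller total degree. Their combined $|\cdot|_A$ norm is at most half that of the leading monomial. This follows from the choice of $A$, because $\sum_{y\in Y}|y|$ and $\sum_{t\in Y'}t$ tend to zero.

Call a real polynomial *reduced* if its degree is below $4\nu$ in each $\zeta_j$ with $j<d$, and below $D$ in $\zeta_d$. Start from a monomial $\zeta^\alpha$. Repeatedly cancel a non-reduced term of highest degree by subtracting a monomial multiple of some $P_j$. The process terminates at a reduced polynomial $u_\alpha$, which equals $\zeta^\alpha$ at all common zeros of $P_1,\dots,P_d$.

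A step that cancels a term of norm $\lambda$ lowers the total norm by at least $\lambda/2$. The sum of these $\lambda$ is thus at most $2A^{|\alpha|}$. Steps with $j<d$ do not change the value at $i\omega$. A step with $j=d$ changes it by at most $\lambda(3/A)^D\le\lambda2^{-D}$, since $|P_d(i\omega)|\le3^D$. Therefore
$$|u_\alpha(i\omega)-(i\omega)^\alpha|\le2^{1-D}A^{|\alpha|}\qquad(\omega\in W).\tag{6}$$

**Real Points on the Curve.** Put $\delta=\frac12m^{-16d\nu}$. For $y\in Y$, the two values $\Pi(y\pm\delta)$ have opposite signs, and
$$|\Pi(y\pm\delta)|\ge\delta(\eta/2)^{4\nu}\ge\tfrac12m^{-(16d+16)\nu}.$$
For $\zeta\in[-1,1]^{d-1}\times Y'$, on the other hand,
$$|\zeta_d^\nu Q_j(\zeta)|\le(CD\eta')^\nu\le m^{-(30d-2)\nu},$$
which is smaller because $d\ge2$. By (F4), for each $(y,t)\in Y^{d-1}\times Y'$ there is a real common zero $(y',t)$ of $P_1,\dots,P_d$ with $\|y'-y\|_\infty\le\delta$. Choose one for each $(y,t)$, and let $Z$ be the resulting set. Then
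$$|Z|\le(4\nu)^{d-1}D\le Cmn^{d-1},\qquad\|\zeta\|\le Cm^{-2}\quad(\zeta\in Z).$$

**Choice of Coefficients.** Let $u$ be reduced, fix $t\in Y'$, and put $M_t=\max_{Y^{d-1}}|u(\cdot,t)|$. Tensor-product Lagrange interpolation gives
$$|u(\cdot,t)|_1\le(4\nu)^{d-1}(2/\eta)^{4\nu(d-1)}M_t.$$
On $[-1,1]^{d-1}$, the Lipschitz constant of $u(\cdot,t)$ for $\|\cdot\|_\infty$ is thus at most $4\nu d\,|u(\cdot,t)|_1\le m^{16d\nu}M_t$. By the choice of $\delta$, we get $M_t\le\max_Z|u|+M_t/2$.

Hence $|u|\le2\max_Z|u|$ on $Y^{d-1}\times Y'$. Lagrange interpolation on this product grid yields
$$|u(i\omega)|\le2(4\nu)^{d-1}D\,(3/\eta)^{4\nu(d-1)}(3/\eta')^D\max_Z|u|\le m^{Cm}\max_Z|u|.$$
By the Hahn–Banach theorem, there are real numbers $b_\zeta$ with $\sum_{\zeta\in Z}|b_\zeta|\le m^{Cm}$ such that
$$\operatorname{Re}\sum_{\omega\in W}c_\omega u(i\omega)=\sum_{\zeta\in Z}b_\zeta u(\zeta)\qquad\text{for every reduced }u.$$
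Apply this identity to $u_\alpha$, which equals $\zeta^\alpha$ on $Z$. By (6),
$$\Big|\sum_{\zeta\in Z}b_\zeta\zeta^\alpha-\operatorname{Re}\sum_{\omega\in W}c_\omega(i\omega)^\alpha\Big|\le6|W|\,2^{-D}A^{|\alpha|}.$$
Multiply the difference by $(\pi mx)^\alpha/\alpha!$ and sum over $\alpha$. By (5), the exponential sum $\sum_\zeta b_\zeta e^{\pi m\zeta\cdot x}$ is within $e^{-m}$ of $F$ on $\mathcal X$. Now multiply by $G$ and use (3). The centres $\theta\pi m\zeta/2$ lie in the unit ball, and the weight is at most $e^{1/\theta}\sum_\zeta|b_\zeta|\le m^{Cm}$. ∎

## D Proof of the Simple Regret Lower Bound (Theorem 4.2)

For a small constant $c$, put
$$n=\Big\lfloor c\min\big\{(s/\ln^3s)^{1/(d+1)},\sqrt N\big\}\Big\rfloor,\qquad m=n^2,\qquad K=m^d,$$
$$a=\sigma/\sqrt T,\qquad\epsilon=a\sqrt K/3,\qquad L=\lceil2\log_2K\rceil,\qquad\rho=2L^3/\sqrt K.$$
Choose $s_0,\tau_0$ so that $n$ is large. In particular $\rho\le1$. Below, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $T$ and in the algorithm.

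**Dense Peaks.** Let $\Lambda=\{m+1,\dots,2m\}^d$ and $U=\{-1+2l/m:0\le l<m\}^d\subset\mathcal X$. For $u\in U$, set
$$h_u(x)=\frac{G(x)}K\sum_{\omega\in\Lambda}\cos\big(\pi\omega\cdot(x-u)\big).$$
Then $h_u(u)\ge\gamma:=e^{-d/\theta}$. The characters $u\mapsto e^{i\pi\omega\cdot u}$, for $\omega\in\Lambda$, are orthogonal on $U$. Hence $\sum_uh_u^2\le1$ everywhere.

List the functions $\cos(\pi\omega\cdot x)$ and $\sin(\pi\omega\cdot x)$, for $\omega\in\Lambda$, as $\phi_1,\dots,\phi_{2K}$, and write $F_v=\sum_jv_j\phi_j$. Each peak has the form $\epsilon h_u=aGF_{\beta(u)}$ with $\|\beta(u)\|_\infty\le K^{-1/2}=\rho/(2L^3)$.

**Adding an Independent Random Function.** Fix an algorithm $\mathcal A$. Let $\xi\in\mathbb R^{2K}$ have independent coordinates distributed as in Lemma 5.2. Consider the algorithm that draws $\xi$, adds $aG(x_t)F_\xi(x_t)$ to each observation, and passes the result to $\mathcal A$.

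Lemma 3.1 applies to this algorithm with $f_0=0$ and $C_1=1$, and supplies a hard peak $\epsilon h_u$. Fix this $u$, and write
$$\beta=\beta(u),\qquad\Delta(x)=\max_{\mathcal X}\epsilon h_u-\epsilon h_u(x)\in[0,2\epsilon].$$
The conclusion of the lemma says that $\mathcal A$, run on the random reward $aGF_{\beta+\xi}$, has $\mathbb E\Delta(\hat x_T)\ge\gamma\epsilon/4$.

**Passing to a Sparse Spectrum.** Let $w$ have independent coordinates given by Lemma 5.2 with $b=\beta_j$. Apply Lemma 5.3 with $\psi_j=aG\phi_j$. Since $2Ke^82^{-L}=o(1)$, running $\mathcal A$ on $aGF_w$ gives
$$\mathbb E\Delta(\hat x_T)\ge(\gamma/4-o(1))\epsilon.\tag{7}$$

Partition $\Lambda$ into $n^d$ cubic blocks of side $n$. Call a frequency *active* if its sine or cosine coefficient in $w$ is non-zero. We claim that, with probability $1-o(1)$:

1. every block has at most $8L^3$ active frequencies;
2. $\sup_x|F_w(x)-F_\beta(x)|\le K^{1/3}$.

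A block carries $2\sqrt K$ coefficients, of which at most $4L^3$ are non-zero in expectation. By Chernoff's bound, the first event fails with probability at most $n^de^{-4L^3/3}=o(1)$.

The variables $w_j-\beta_j$ are independent and centred, are bounded by $1$, and have variance at most $\rho$. At a fixed $x$, Bernstein's concentration inequality gives
$$\mathbb P\big(|F_{w-\beta}(x)|>K^{1/3}/2\big)\le2\exp(-cK^{1/6}/L^3).$$
The function $F_{w-\beta}$ has period $2$ in each variable and is $CKm$-Lipschitz. A union bound over a net of size $K^C$ proves the claim for the second event.

Since $0\le\Delta\le2\epsilon$, we can fix a deterministic $w$ that satisfies both events and (7).

**Passing to Few Centres.** Colour the blocks by the parities of their $d$ indices, and number the active frequencies within each block. Grouping by colour and number gives at most $2^{d+3}L^3$ families. After division by $m$, each family is a $1/n$-separated subset of $[1,2]^d$. Its complex coefficients have modulus at most $2\sqrt2<3$.

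Apply Lemma 5.4 to each family, add the results, and multiply by $a$. We obtain an expansion $f$ with
$$\sup_{\mathcal X}|f-aGF_w|\le CaL^3e^{-m}=o(a).$$
It has at most $Cn^{d+1}\ln^3n$ centres and weight at most $am^{Cm}$. For small $c$, the choice of $n$ and (4) give $f\in\mathcal F_s$.

The transcript laws under $f$ and $aGF_w$ have divergence $o(Ta^2/\sigma^2)=o(1)$, so (7) also holds under $f$. Moreover,
$$\sup_{\mathcal X}|f-\epsilon h_u|\le aK^{1/3}+o(a)=o(\epsilon).$$
The simple regret under $f$ is therefore at least $\Delta(\hat x_T)-o(\epsilon)$. For large $n$, we conclude that
$$\mathbb E_fr_T\ge\frac{\gamma\epsilon}8=\frac{\gamma\sigma n^d}{24\sqrt T}.$$
The definition of $n$ and (1) complete the proof. ∎

## E Proofs of the Upper Bound and the Corollary

### E.1 Proof of Lemma 5.5

**A Markov Inequality.** Let $g(t)=\sum_{j\le S}a_je^{\lambda_jt}$, with distinct exponents satisfying $|\lambda_j|\le\bar\lambda:=2/\theta$. Let $\|\cdot\|$ denote the supremum on $[-1,1]$, and put $M_0=\max_{l<S}|g^{(l)}(0)|$.

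In Newton's form, the polynomial interpolating $z^l$ at the $\lambda_j$ has absolute coefficient sum at most
$$\sum_j\binom lj\bar\lambda^{\,l-j}(1+\bar\lambda)^j=(1+2\bar\lambda)^l.$$
Since $g^{(l)}(0)=\sum_ja_j\lambda_j^l$, it follows that $|g^{(l)}(0)|\le(1+2\bar\lambda)^lM_0$ for all $l$.

Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $D\ge2S$. By (F1), $M_0\le S!\,3^{D+1}\|P\|$. Therefore
$$\|g-P\|+\|g'-P'\|\le\frac{C^DS!}{D!}\|P\|\le\frac{C^D}{(D/2)^{D/2}}\|P\|\le\frac{\|P\|}2$$
for $D=2S+C'$, with $C'$ a large integer constant. Markov's inequality for $P$ now gives $\|g'\|\le(2D^2+1)\|g\|$.

Apply this along coordinate lines. For an integer $H\asymp s^2$ with a large enough constant, every $g\in\mathcal E$ satisfies
$$\sup_{[-1,1]^d}|g|\le2\max_{y\in\Gamma}|g(y/H)|.\tag{8}$$

**Translation Invariance.** Fix $x\in\Gamma$ and let $E=\prod_j\{0,\dots,H-|x_j|\}$, so that $|E|=1/\mu(x)$. The translates of $y\mapsto g(y/H)$, restricted to $E$, span a space of dimension at most $2s$. The orthogonal projection onto this space has trace at most $2s$, so its diagonal entry at some $e\in E$ is at most $2s\mu(x)$. Hence every $v$ in the space satisfies $v(e)^2\le2s\mu(x)\sum_Ev^2$.

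Use the translate that moves $e$ to $x$. It involves only points $y$ with $|y_j-x_j|\le H-|x_j|$ for all $j$. These points lie in $\Gamma$ and satisfy $\mu(x)\le2^d\mu(y)$. Thus
$$g(x/H)^2\le2^{d+1}s\sum_{y\in\Gamma}\mu(y)g(y/H)^2.$$
Combining this with (8) proves the lemma. ∎

### E.2 Proof of Theorem 4.3

**Design.** Let $M=|\Gamma|$ and $\bar\mu=\sum_\Gamma\mu\le C\ln^ds$. Query $y/H$ exactly $n_y=\lfloor T\mu(y)/\bar\mu\rfloor$ times, and ignore any remaining rounds. Since $T\ge Cs^{3d}\ge\bar\mu(H+1)^d$, we have $n_y\ge T\mu(y)/(2\bar\mu)$.

Put $\Phi f=(\sqrt{n_y}f(y/H))_{y\in\Gamma}$. The rescaled sample means form a vector $O=\Phi f+\sigma\xi$, where $\xi$ is standard Gaussian in $\mathbb R^M$.

**Estimator.** Choose an expansion $\hat f$ with at most $s$ centres that minimizes $\|O-\Phi\hat f\|^2$ to within $\sigma^2$. This can be done measurably using a countable family with dense image under $\Phi$. Recommend a maximizer of $\hat f$.

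Let $v=\Phi(\hat f-f)$. By (3), $(\hat f-f)/G\in\mathcal E$, and $e^{-d/\theta}\le G\le1$ on the cube. Lemma 5.5 gives
$$r_T\le2\sup_{\mathcal X}|\hat f-f|\le C\sqrt{s\bar\mu/T}\,\|v\|.\tag{9}$$
Let $\mathcal C$ be the intersection of the cone $\Phi(G\mathcal E)$ with the unit ball, and let $X=\sup_{v'\in\mathcal C}\langle\xi,v'\rangle$. The choice of $\hat f$ implies $\|v\|^2\le2\sigma X\|v\|+\sigma^2$, so $\|v\|\le\sigma(2X+1)$.

**Entropy.** On the grid, each element of $\mathcal E$ can be written as
$$g(y/H)=\sum_{l\le2s}a_l\prod_{j\le d}t_{lj}^{\,y_j+H}.$$
Each coordinate $v'_y$ is therefore a polynomial of degree at most $2dH+1$ in $2s(d+1)$ real parameters. Apply (F5) to the polynomials $v'_y-l/M$, for $y\in\Gamma$ and integers $|l|\le M$. They have at most $\exp(Cs\ln s)$ sign vectors.

Two points of $\mathcal C$ with the same signs differ by at most $1/M$ in each coordinate. Choose one point of $\mathcal C$ for each sign vector that occurs there. The Gaussian maximal inequality gives
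$$\mathbb EX\le C\sqrt{s\ln s}+\mathbb E\|\xi\|_1/M\le C\sqrt{s\ln s}.$$
Substituting into (9) proves the theorem. ∎

### E.3 Proof of Corollary 4.4

For $s\le N^{d/2}$ and large $T$, both $s^{1/(d+1)}\ln^3s$ and $(\ln s)^{(d+1)/2}$ are at most $\sqrt{\ln T}$, and $T\ge Cs^{3d}$. Item 1 then follows from Theorems 4.2 and 4.3. For larger $s$, use monotonicity in $s$ for the lower bound, and (1) and (2) for the upper bound.

For item 2, Theorem 4.1 and (2) give $R_T^*(s)/R_T^*\ge c/\sqrt{N\ln T}\ge c/\ln T$.

Under the hypothesis of item 3, $s/\ln^3s\ge cN^{(d+1)/2}$, so Theorem 4.2 gives both bounds. Item 4 follows from Theorem 4.3. ∎

## F Helper Facts

**(F1) Polynomial Inequalities.** For $P=\sum_\alpha c_\alpha\zeta^\alpha$ and $A\ge1$, let $|P|_A=\sum_\alpha|c_\alpha|A^{|\alpha|}$. This norm is submultiplicative. If $P$ is univariate of degree at most $D$ and $|P|\le1$ on $[-1,1]$, then
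$$|P|_1\le3^{D+1},\qquad|P'(t)|\le\min\Big\{D^2,\frac D{\sqrt{1-t^2}}\Big\}\quad(|t|\le1).$$
The first bound holds because the Chebyshev coefficients of $P$ are at most $2$ in modulus and the $l$th Chebyshev polynomial has $|\cdot|_1$ norm at most $3^l$. The second combines the inequalities of Markov and Bernstein (Borwein & Erdélyi, 1995).

**(F2) A Peak Polynomial.** The $d$th power of the normalized Fejér kernel,
$$q_m(\cos\phi)=\Big(\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big)^{2d},$$
defines a polynomial $q_m$ of degree $d(m-1)$. It satisfies $q_m(1)=1$ and
$$0\le q_m(t)\le\min\Big\{1,\Big(\frac2{m^2(1-t)}\Big)^d\Big\}\qquad(|t|\le1).$$
By (F1), $|q_m|_1\le C^m$.

**(F3) Sums over Separated Sets.** If $V\subset\mathbb R^d$ is $h$-separated, then for every $v\in\mathbb R^d$,
$$\sum_{v'\in V}\min\{1,(h/\|v-v'\|)^{2d}\}\le C.$$
Indeed, at most $C2^{ld}$ points of $V$ lie within $2^lh$ of $v$, and the resulting dyadic series converges.

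**(F4) The Poincaré–Miranda Theorem.** Let $P_1,\dots,P_J$ be continuous on a closed box in $\mathbb R^J$. If each $P_j$ is positive on one of the two faces orthogonal to the $j$th axis and negative on the other, then the functions have a common zero in the box.

**(F5) Sign Patterns (Warren, 1968; Pollack & Roy, 1993).** A family of $J\ge p$ real polynomials of degree at most $D\ge1$ in $p$ variables realizes at most $(8eDJ/p)^p$ sign vectors in $\{-1,0,1\}^J$.
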